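# Loopy Belief Propagation for Bipartite Subgraph Selection: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-product belief propagation (BP) finds the maximum weight b-matching of a bipartite graph whenever that optimum is unique. We replace the degree constraints by arbitrary hard or soft vertex factors and determine which families of factors keep this guarantee. Variables live on edges, edge weights are arbitrary, and an edge may have only one endpoint. For binary variables, BP finds every unique optimum if and only if all factors are gross substitutes, apart from three degenerate cases in which the model falls apart into stars, paths or cycles. For a single family over any finite alphabet, we also characterize when BP solves every instance whose linear programming relaxation has a unique optimum that is integral. The failures we construct occur from the standard initialization.

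## 1 INTRODUCTION

Max-product belief propagation has few guarantees on graphs with loops. One of them, due to Huang and Jebara [12], is that it solves bipartite maximum weight b-matching when the optimum is unique. In their model every vertex chooses a subset of its edges, a potential scores the choice, and the two ends of each edge must agree. Their stated interest was the use of BP for combinatorial problems in general.

The same model accepts any vertex potential. A supplier might pay a congestion cost, face separate quotas in different regions, or need at least three customers to open at all. BP is defined in each case. Later work found further potentials for which it is correct, but left open where the list ends.

This paper finds the boundary. We fix the families of factors allowed on the two sides of the graph. The graph and the edge weights are arbitrary, and edges with one endpoint are permitted. The answer depends on the *moves* of a factor, which are the pairs of assignments that can be made its only two maximizers by attaching prices to its variables. The *width* of a factor is the largest number of variables changed by a move. We prove three results.

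1. If all factors have width at most two, then on any graph and over any finite alphabet BP follows the linear programming (LP) relaxation. It converges when the LP optimum is unique and integral, and any limit it has is LP-optimal.
2. If one family has width at least three and the other has width at least two, BP fails on an instance whose LP optimum is unique and integral. Here we assume that the alphabet is binary or that the two families coincide.
3. For binary variables, BP finds every unique optimum exactly when all factors are gross substitutes or one of three degenerate cases holds.

Thus b-matching belongs to a class known from the theory of markets, and among binary families that do not decompose it is the only class on which BP is exact.

Section 2 reviews earlier guarantees, and Section 3 defines the model. Sections 4, 5 and 6 prove the three results in order. Section 7 applies them to degree potentials, non-bipartite graphs and ordinary factor graphs. Section 8 lists what remains open.

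## 2 BELIEF PROPAGATION

Early analyses of loopy BP treat a single loop [22] and cycle codes [23]. Bayati, Shah and Sharma [3] proved correctness for bipartite matching, and [12] extended this to b-matching. On general graphs, convergence for matching and b-matching is governed by the LP relaxation [2, 18]. Further positive results cover min-cost flow [10] and certain packing and covering programs [7]. For independent sets, a tight relaxation does not suffice [19].

The closest work is that of Park and Shin [16], on hard constraints over binary variables. They prove convergence when the LP optimum is unique and integral, each variable lies in at most two factors, and an exchange condition holds. That condition asks that the optimum and any other local assignment can trade at most two shared variables with both remaining feasible. It gives convergence for hard gross substitutes constraints, such as matroids. Their condition concerns one instance and is only sufficient. Ours concerns a family of factors and is also necessary. It allows soft factors, larger alphabets, and constraints that lack the simultaneous exchange.

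The notions we use have other origins. Gross substitutes valuations come from Kelso and Crawford [13] and coincide with M♮-concave set functions [9, 15]. Gul and Stacchetti [11] showed that they form a maximal class for the existence of market equilibria. Describing a valuation by its moves is the "demand type" method of Baldwin and Klemperer [1]. Hard binary constraints of width at most two are the Δ-matroids [4], and a valued version is studied in [5]. Δ-matroids also mark a boundary for constraint satisfaction with two occurrences per variable [8]. The families solved by the LP itself, with unrestricted occurrences, are classified in [14]. We know of no earlier classification of this kind for BP.

## 3 THE GRAPHICAL MODEL

Fix a finite alphabet $D$. A *factor* with $k$ *ports* is a function $f:D^k\to\mathbb R\cup\{-\infty\}$ that is not identically $-\infty$. Assignments of finite value are *feasible*. A *language* is a set of factors.

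An *instance* is a finite graph without self-loops, possibly with parallel edges. An edge is *shared* if it has two endpoints and *dangling* if it has one. Edge $e$ carries a variable $x_e$ in a nonempty set $D_e\subseteq D$ and a weight $w_e:D_e\to\mathbb R$. Vertex $v$ carries a factor $f_v$, whose ports are attached in any order to the set $\partial v$ of its edges. We maximize

$$\mathcal W(x)=\sum_v f_v(x_{\partial v})+\sum_e w_e(x_e), \tag{1}$$

and consider only instances whose maximum is finite. An instance is *over* $(\Gamma_U,\Gamma_V)$ if it is bipartite, with factors from the language $\Gamma_U$ on one side and from $\Gamma_V$ on the other. For b-matching, $D=\{0,1\}$, and $f_v$ is $0$ when exactly $b$ ports equal $1$ and $-\infty$ otherwise.

The *LP relaxation* chooses a distribution $\mu_v$ on the feasible assignments of each vertex. The two ends of a shared edge must give it the same marginal $\mu_e$. The objective $\mathcal W(\mu)$ is the sum of the expectations of the terms in (1). We call an instance *LP-solvable* if the LP has a unique optimum and that optimum is integral. Such an instance has a unique maximizer of (1).

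A *splitting* $\lambda$ writes $w_e=\lambda_{u,e}+\lambda_{v,e}$ on each shared edge $e=uv$, and $w_e=\lambda_{v,e}$ on each dangling edge. Put

$$f_v^\lambda(y)=f_v(y)+\sum_{e\in\partial v}\lambda_{v,e}(y_e).$$

By LP duality and strict complementarity [20], there is a splitting with the following property. The maximizers of $f_v^\lambda$ are exactly the assignments that have positive mass in some LP optimum, and every LP solution supported on these maximizers is optimal. We call such a splitting *optimal*.

### 3.1 THE MAX-PRODUCT ALGORITHM

We work with logarithms. Let $m^t_{e\to v}$ be the message that $v$ receives along $e$ at iteration $t$. It is zero on dangling edges. For a shared edge $e=uv$, the updates and beliefs are

$$m^{t+1}_{e\to u}(a)=\max_{y:\,y_e=a}\Big[f_v(y)+\sum_{e'\in\partial v\setminus e}(w_{e'}+m^t_{e'\to v})(y_{e'})\Big],$$

$$b_v^t(y)=f_v(y)+\sum_{e\in\partial v}(w_e+m^t_{e\to v})(y_e).$$

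BP *converges to* $x$ if, for all large $t$ and all $v$, the unique maximizer of $b_v^t$ is $x_{\partial v}$.

Initial messages are real-valued, so messages stay finite at the values of any feasible assignment. An initialization rule is *local* if $m^0_{e\to v}$ depends only on $w_e$ and on the factors and ports at the ends of $e$. The standard choice $m^0=0$ is local. So is the choice in [12], which places half of each weight at each endpoint.

For any splitting, the shifted messages

$$h^t_{e\to v}=w_e+m^t_{e\to v}-\lambda_{v,e} \tag{2}$$

obey the BP updates for the factors $f_v^\lambda$ with zero edge weights. They give the same beliefs. Only the initial messages change.

### 3.2 MOVES AND WIDTH

*Prices* for a factor $f$ are functions $p_i:D\to\mathbb R$, one for each port. We write $p(y)=\sum_i p_i(y_i)$.

A *move* of $f$ is a pair of distinct assignments that is the entire set of maximizers of $f+p$ for some $p$. Its *size* is the number of ports at which the two differ. The *width* of a factor or language is the supremum of the sizes of its moves, or zero if there are none. Adding prices creates no new moves. Neither does deleting values from a port, since a very negative price has the same effect.

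Moves have a geometric meaning. Encode an assignment $y$ by its indicator vector $\mathbf 1_y$, and let $P_f$ be the convex hull of the points $(\mathbf 1_y,z)$ with $z\le f(y)$. The vertices of $P_f$ are the feasible assignments, and its bounded edges are the moves.

When $D=\{0,1\}$, a move of size two is *even* if it changes its two ports between $00$ and $11$. It is *odd* if it changes them between $01$ and $10$. A binary factor is *gross substitutes* if it has width at most two and no even move. This is equivalent to the usual definitions [1, 9, 15], and we use only this form. The b-matching factor is an example, since each of its moves swaps one edge for another. The constraint $y_1=y_2=y_3$ has width three.

## 4 PROOF OF CONVERGENCE

**Theorem 1.** *Consider an instance on any graph, over any finite alphabet, whose factors have width at most two. Start BP from any initial messages.*

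*(a) If the instance is LP-solvable, BP converges to its optimum.*

*(b) If BP converges to $x$, then $x$ is an optimal solution of the LP.*

We do not use unwrapped graphs. We first show that width two prevents a factor from amplifying errors in its incoming messages, as was known for matching [17]. Under an optimal splitting the largest error then falls by a fixed amount per iteration, which gives (a). For (b) we build approximate dual solutions from the messages, dividing each belief in half as in reweighted message passing [21].

*Proof.* We begin with two lemmas about a factor $f$ of width at most two.

**Lemma 1.1.** *If a feasible $y$ does not maximize $f+p$, then some assignment that differs from $y$ in at most two ports is strictly better.*

*Proof.* A non-optimal vertex of $P_f$ has an improving edge. Unbounded edges point downward and do not improve. The improving edge is therefore a move. □

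Fix a port $i$. For prices $p$ on the other ports, let

$$M_p(a)=\max_{y:\,y_i=a}\Big[f(y)+\sum_{j\ne i}p_j(y_j)\Big].$$

Write $\operatorname{span}(r)=\max r-\min r$.

**Lemma 1.2.** *If $a$ and $a'$ both occur at port $i$ in feasible assignments, then for all $p$ and $q$,*

$$M_p(a)-M_p(a')\le M_q(a)-M_q(a')+\max_{j\ne i}\operatorname{span}(p_j-q_j).$$

*Proof.* Assume $a\neq a'$. The function $p\mapsto M_p(a)-M_p(a')$ is continuous and piecewise affine. Outside finitely many hyperplanes, the two maxima are attained at unique assignments $y$ and $z$. Choose prices at port $i$ that make $y$ and $z$ tie and that exclude all other values. This shows that $\{y,z\}$ is a move.

Hence $y$ and $z$ differ in at most one port $j\ne i$. The derivative in a direction $r$ is then either $0$ or $r_j(y_j)-r_j(z_j)$, so it is at most $\max_j\operatorname{span}(r_j)$. Integrating along segments and using continuity gives the claim. □

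*Part (a).* Let $x$ be the optimum and $\lambda$ an optimal splitting. For some $\eta>0$, every assignment other than $x_{\partial v}$ has $f_v^\lambda$-value at most $f_v^\lambda(x_{\partial v})-\eta$, at every $v$. Normalize the messages (2) so that $h^t_{e\to v}(x_e)=0$. Let $K_t\ge0$ be their largest entry at iteration $t$.

Consider the message that $v$ sends along $e$. Let $p$ consist of its other incoming messages, and let $q=\min(p,0)$. Under $q$, the assignment $x_{\partial v}$ is still best by a margin of $\eta$. So $M_q(a)-M_q(x_e)\le-\eta$ for every $a\ne x_e$.

Each $p_j-q_j$ has span at most $K_t$. By Lemma 1.2,

$$K_{t+1}\le\max(K_t-\eta,\,0).$$

Entries equal to $-\infty$ are handled by replacing them with $-N$ and letting $N\to\infty$. For $t\ge K_0/\eta$ we have $K_t=0$, and then $x_{\partial v}$ is the unique maximizer of every belief.

*Part (b).* Absorb the weights by any splitting, and write $f_v$ and $h$ for the resulting factors and messages. The maximum of each belief is finite, so $x$ is feasible.

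We first remove infinite messages. The set of entries equal to $-\infty$ starts empty and grows with $t$, so it stabilizes. Call a value on an edge *dead* if one of its two messages is eventually $-\infty$. By induction on $t$, no LP solution puts mass on a dead value.

After stabilization, an assignment that attains the message for a live value uses only live values. Indeed, all its incoming messages are finite, so all its outgoing messages are finite too. Deleting the dead values therefore changes neither the LP nor the remaining messages, and it does not delete any $x_e$. We may thus assume that all messages are finite.

Take $t$ large. Define

$$c^t_{e\to v}(a)=h^t_{e\to v}(x_e)-h^t_{e\to v}(a),\qquad G_v^t(y)=b_v^t(x_{\partial v})-b_v^t(y)\ge0 .$$

For a shared edge $e=uv$, the update rule gives

$$\beta^t_{v,e}(a):=\min_{y:\,y_e=a}G_v^t(y)=c^t_{e\to v}(a)+c^{t+1}_{e\to u}(a)\ \ge 0. \tag{3}$$

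Put $\rho^t_{v,e}=c^t_{e\to v}-\tfrac12\beta^t_{v,e}$. With sums over the shared edges at $v$,

$$f_v(x_{\partial v})-f_v(y)+\sum_e\rho^t_{v,e}(y_e)=G_v^t(y)-\tfrac12\sum_e\beta^t_{v,e}(y_e). \tag{4}$$

We have $\beta^t_{v,e}(x_e)=0$ and $\beta^t_{v,e}(y_e)\le G_v^t(y)$. So (4) is nonnegative whenever $y$ differs from $x_{\partial v}$ in at most two ports. By Lemma 1.1, applied with prices $-\rho^t_{v,e}$, it is nonnegative for all $y$.

Let $\mu$ be any LP solution, and set

$$s_t=\sum_{e=uv}\mathbb E_{\mu_e}\big[c^t_{e\to u}+c^t_{e\to v}\big].$$

Average (4) under $\mu_v$ and sum over $v$. By (3), the terms in $\rho$ add up to $\frac12(s_t-s_{t+1})$. Hence

$$s_{t+1}-s_t\le2\big(\mathcal W(x)-\mathcal W(\mu)\big).$$

If $\mathcal W(\mu)>\mathcal W(x)$, then $s_t\to-\infty$. But (3) shows that $s_t+s_{t+1}\ge0$. So $x$ is LP-optimal. □

## 5 PROOF OF FAILURE

**Theorem 2.** *Let $\Gamma_U$ have width at least three and $\Gamma_V$ width at least two. Assume that $D=\{0,1\}$ or that $\Gamma_U=\Gamma_V$. For every local initialization rule, there is an LP-solvable instance over $(\Gamma_U,\Gamma_V)$ on which BP does not converge to the optimum. On the same instance, some other initial messages make BP converge to a suboptimal assignment.*

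We build a graph with two nearly tied assignments, in which two branch vertices amplify any preference between them. The difficulty is that the initial messages are prescribed, and after the shift (2) they may be large. We arrange that they reach the branch vertices with a definite bias, and then make the other assignment slightly better.

*Proof.* Choose $f\in\Gamma_U$, a move of $f$ of size at least three, and three ports that the move changes. Choose $g\in\Gamma_V$ with a move of size at least two, and two ports that it changes.

Every vertex will carry a copy of $f$ or $g$, together with prices that expose the move. The weight of an edge is the sum of the prices at its ends. The prices thus form a splitting, and we use the messages (2). Only chosen ports are shared, and a shared edge is restricted to the two values that the move takes there. All other ports dangle, and we maximize them out.

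A copy with two shared ports is a *link*. It has two optimal patterns on these ports, and they differ at both. A link is *soft* if some third pattern is feasible, and *hard* otherwise. For $D=\{0,1\}$ we call it even or odd according to its optimal patterns.

Take two copies $u,u'$ of $f$, each with three shared ports. For $i=1,2,3$, join port $i$ of $u$ to port $i$ of $u'$ by a path of links, which we call a *wire*.

**Lemma 2.1.** *The wires can be chosen with a common number $\ell$ of edges so that the instance is over $(\Gamma_U,\Gamma_V)$ and the following hold.*

*(1) Exactly two assignments $A$ and $B$ maximize every priced factor, and they differ on every shared edge.*

*(2) Either all links are hard and $u,u'$ have only two feasible patterns, or each wire contains, after its first two links, a soft link and a reversed copy of it. In the second case, $A$ takes the same values at corresponding ports of the two copies.*

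*Proof.* If $u$ has a third feasible pattern, then some pair of its ports gives a soft link. Let $H$ be a link made from $f$, chosen soft if possible.

Suppose $\Gamma_U=\Gamma_V$, and let $H$ use ports $(j,l)$. For wire $i$, pick a chosen port $k\notin\{i,j\}$. Use the links of $f$ on the port pairs

$$(i,k),\ (k,j),\ (j,l),\ (l,j),\ (j,k),\ (k,i).$$

Every edge joins equal ports, so $A$ and $B$ are the two ends of the move at every vertex. All cycles have even length.

Suppose instead that $D=\{0,1\}$. An end of the move of $f$ takes the same value at two of the three chosen ports, so $f$ gives an even link $E$. Let $G$ be the link from $g$, and let $R$ be the path $G,E,G,H,G$. Each wire consists of $R$, then $E$, then $R$ reversed. The links alternate between the two sides.

Since the central link is even, optimal patterns propagate along the wire to a mirror-symmetric sequence of values. This gives (1). For (2), use $H$ or the last copy of $G$ in $R$, if either is soft. □

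Describe a message $h$ on edge $e$ by the number $c=h(A_e)-h(B_e)$. Consider a link traversed in a given direction. Let $\alpha\in(0,\infty]$ be its loss when the entering edge follows $A$ and the leaving edge follows $B$. Let $\beta\in(0,\infty]$ be the loss for the opposite pattern. At $u$ and $u'$, let $\delta\in(0,\infty]$ be the smallest loss of a non-optimal pattern.

**Lemma 2.2.** *A link maps $c$ to the nearest point of $[-\beta,\alpha]$. A branch vertex with inputs $c_1,c_2$ sends $c_1+c_2$ through its third port if $|c_1|+|c_2|<\delta$. It sends at least $\min(\delta,c_1+c_2)$ if $c_1,c_2\ge0$.*

*Proof.* The output of a link is $\max(0,-c-\beta)+\min(\alpha,c)$, which is the stated point. At a branch vertex with $|c_1|+|c_2|<\delta$, the inputs cannot make up a loss of $\delta$. So the two maxima in the update are attained at $A$ and $B$. With nonnegative inputs, normalize $A$ to have value $0$. It attains the first maximum, and the second is at most $\max(-c_1-c_2,-\delta)$. □

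We can *shift* a link by adding $s$ to the price of the $A$-value at its entering port and subtracting $s$ at its leaving port. This replaces $(\alpha,\beta)$ by $(\alpha-s,\beta+s)$. Property (1) of Lemma 2.1 survives as long as both numbers stay positive. We now adjust the weights in three steps.

*Step 1: bias the initial messages.* Number the edges of each wire starting from $u$. Let $c_i$ be the initial message on the second edge of wire $i$, directed toward $u'$.

Shift the first two links slightly, so that their prices on this edge change by opposite amounts. The weight of the edge is unchanged, so its initial message $m^0$ is unchanged too. By (2), however, $c_i$ moves by any small amount we choose. We can therefore make $c_1$, $c_2$, $c_3$ and $c_1+c_2+c_3$ all nonzero. The later steps leave the weights and prices of these three edges alone.

*Step 2: limit the messages.* If all links are hard, set $\kappa=\infty$. Otherwise choose $\kappa>0$ smaller than $\delta/3$, every $|c_i|$, and every $\alpha$ and $\beta$ in the graph.

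The soft link of Lemma 2.1 has a finite $\alpha$ or $\beta$. For its reversed copy, traversed in the same direction along the wire, the other parameter is finite. Shift the two links so that these finite parameters equal $\kappa$.

By Lemma 2.2, a wire now maps $c$ to the nearest point of $[-\kappa,\kappa]$, in either direction. We write this point as $\operatorname{clip}(c)$. The same holds for the part of the wire from its second edge to $u'$.

Exchange the names $A$ and $B$ if necessary, so that the following holds. If $\kappa=\infty$, then $c_1+c_2+c_3>0$. If $\kappa<\infty$, then at least two of the $c_i$ are positive.

*Step 3: make $B$ optimal.* So far, the LP optima are the solutions supported on the two maximizers at each vertex. Because the graph is connected, these are exactly the mixtures of $A$ and $B$.

Add $\tau>0$ to the weight of the $B$-value on the first edge of wire 1. For small $\tau$, the LP optimum stays in this face of the LP polytope, so it is $B$ alone. Every message that crosses this edge is now lowered by $\tau$.

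We follow the three messages of Step 1. They reach $u'$ together at iteration $\ell-2$. The replies reach $u$ together $\ell$ iterations later, and so on. Let $c^{(j)}$ be the triple received at the $j$th arrival, so that $c^{(0)}_i=\operatorname{clip}(c_i)$. Each triple is determined by the previous one. At each arrival, the belief of the branch vertex in $A$ exceeds its belief in $B$ by

$$S_j=c_1^{(j)}+c_2^{(j)}+c_3^{(j)}.$$

If $\kappa=\infty$, then $\delta=\infty$ and $S_{j+1}=2S_j-\tau$. Taking $\tau<S_0$ keeps every $S_j$ positive.

If $\kappa<\infty$, take $\tau\le\kappa/14$. All entries have absolute value at most $\kappa+\tau$, so Lemma 2.2 applies and gives

$$c_i^{(j+1)}\ge\operatorname{clip}\Big(\sum_{l\ne i}c_l^{(j)}\Big)-\tau .$$

Up to order, $c^{(0)}\ge(\kappa,\kappa,-\kappa)$. Without the term $\tau$, this lower bound evolves as

$$(\kappa,\kappa,-\kappa)\to(0,0,\kappa)\to(\kappa,\kappa,0)\to(\kappa,\kappa,\kappa).$$

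With that term, every entry of $c^{(3)}$ is at least $\kappa-7\tau\ge\kappa/2$. The recursion preserves the bound $\kappa/2$, so $S_j>0$ for all $j\ge3$.

In both cases, a branch vertex prefers $A$ to the optimum $B$ at infinitely many iterations. This proves the first claim.

For the second claim, also require $3\tau$ to be at most $\delta$ and every $\alpha$ and $\beta$. Start with every received message at least $3\tau$. By Lemma 2.2, two bounds then persist. The messages traveling from $u$ along wire 1, and the one entering $u$ from that wire, are at least $2\tau$. All others are at least $3\tau$. Every belief therefore has $A$ as its unique maximizer at every iteration. □

Theorems 1 and 2 together settle the case of one language over any finite alphabet. Under any local initialization, BP solves all LP-solvable instances if and only if the language has width at most two.

## 6 THE CLASSIFICATION

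From now on $D=\{0,1\}$. Fix a local initialization rule. We say that BP is *exact* for $(\Gamma_U,\Gamma_V)$ if it converges to the optimum on every instance over this pair that has a unique optimum. A factor is *separable* if it is a sum of functions of single ports, which may take the value $-\infty$.

**Theorem 3.** *BP is exact for $(\Gamma_U,\Gamma_V)$ if and only if at least one of the following holds.*

*(i) Every factor of both languages is gross substitutes.*

*(ii) One of the languages contains only separable factors.*

*(iii) Every factor of both languages is a separable factor plus supermodular functions of disjoint pairs of ports.*

*(iv) Every factor of both languages is a separable factor plus hard constraints $y_i=y_j$ or $y_i\ne y_j$ on disjoint pairs of ports.*

*In these cases BP converges from all initial messages.*

A function $f$ of two ports is supermodular if $f(0,0)+f(1,1)\ge f(0,1)+f(1,0)$, which says that it has no odd move. In case (ii) the model separates into stars. In cases (iii) and (iv) it separates into paths and cycles.

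For sufficiency we show that the LP is integral and apply Theorem 1. For necessity, Theorem 2 reduces us to width two, and any remaining bad pair of languages admits a frustrated cycle.

*Proof.* We write prices as vectors, with $p(y)=p\cdot y$.

**Lemma 3.1.** *Suppose the ports of $f$ are partitioned into blocks, and every move changes ports in only one block. Then $f$ is a sum of functions of the blocks. In particular, a factor of width at most one is separable.*

*Proof.* Let $\varphi(p)=\max_y(f(y)+p\cdot y)$. For generic $p$ the maximizer is unique and equals $\nabla\varphi(p)$. Fix a block $I$, and vary the prices outside $I$ along a generic line. The maximizer changes only by moves. Each of these moves changes a port outside $I$, and hence none inside $I$.

So the $I$-part of $\nabla\varphi$ depends only on $p_I$, and $\varphi$ is a sum of functions of the blocks. The same is true of $f(y)=\inf_p(\varphi(p)-p\cdot y)$. □

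**Lemma 3.2.** *If $f$ has width at most two and no odd move, it has the form in (iii).*

*Proof.* Fix a port $i$ that takes both values in feasible assignments, and let $\psi(p)=M_p(1)-M_p(0)$. As in Lemma 1.2, the gradient of $\psi$ on each affine piece comes from a move. It is therefore $0$ or a unit vector $\mathbf e_j$. Moreover, $\mathbf e_j$ occurs whenever $f$ has a move on the ports $\{i,j\}$.

A wall between two pieces of $\psi$ is a wall of $M_p(0)$ or of $M_p(1)$. Its normal is thus the direction of a move of $f$. Since $\psi$ is continuous, the jump of its gradient is parallel to that normal. There is no odd move, so the gradient never jumps from $\mathbf e_j$ to $\mathbf e_l$ with $l\ne j$.

Every jump is therefore $\pm\mathbf e_j$, across a wall on which $p_j$ is constant. It follows that $\partial_j\psi$ depends only on $p_j$. If two different partial derivatives were each nonzero somewhere, they would be nonzero at a common point, which is impossible.

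So $i$ has at most one partner in moves of size two. Lemma 3.1 splits $f$ into single ports and pairs. Each pair has no odd move, so it is supermodular. □

The next lemma is a standard unimodularity argument; compare [1, 15].

**Lemma 3.3.** *In cases (i), (iii) and (iv), an instance with a unique optimum is LP-solvable. Cases (iii) and (iv) do not need the graph to be bipartite.*

*Proof.* Take an optimal splitting. Let $Q_v\subseteq[0,1]^{\partial v}$ be the convex hull of the maximizers of $f_v^\lambda$. The edges of $Q_v$ are moves. The vectors of edge marginals of LP optima form the polytope

$$Q=\{z:\ z_{\partial v}\in Q_v\text{ for all }v\}.$$

Let $z$ be a vertex of $Q$, and let $F_v$ be the smallest face of $Q_v$ containing $z_{\partial v}$. Then $z$ is the only solution of the linear system that places each $z_{\partial v}$ in the affine hull of $F_v$. That hull passes through an integer point, and its direction space is spanned by moves.

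In case (i), the moves have directions $\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$. Each hull is defined by fixing integer sums over disjoint sets of ports. Every variable then appears in at most one equation from each side of the graph. Such a system is totally unimodular [20], so $z$ is integral.

In case (iii), the equations fix integer values of $z_i$ or of $z_i-z_j$. This system is also totally unimodular.

In case (iv), the equations are the hard constraints together with some equations that fix a variable at an integer. Consider a class of variables connected by hard constraints. If $z$ is fractional on the class, no variable in it is fixed. Replacing $z$ on the class by the values of a feasible assignment then gives a second solution, a contradiction.

All vertices of $Q$ are thus optimal assignments, and so $Q$ is a single integral point. Integral marginals determine every $\mu_v$. □

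*Sufficiency.* In cases (i), (iii) and (iv) all factors have width at most two, so Lemma 3.3 and Theorem 1(a) apply.

In case (ii), suppose $\Gamma_U$ is separable. The objective then splits into independent terms, one for each vertex of $V$ and one for each dangling edge at $U$. From iteration 1 onward, the messages from $U$ are its single-port terms, up to constants. The beliefs on $V$ are therefore exact. The beliefs on $U$ are exact one iteration later.

*Necessity.* Suppose that BP is exact and that (ii) fails. By Lemma 3.1, both languages have width at least two. By Theorem 2, applied to each side in turn, both have width exactly two. Every move of size two gives a link, as in Section 5.

If all links are odd, (i) holds. If all are even, Lemma 3.2 gives (iii).

Suppose that all links are hard. A move on ports $\{i,j\}$ then means that $y_i=y_j$, or $y_i\ne y_j$, in every feasible assignment. A second move on $\{i,l\}$ with $l\ne j$ would tie $y_l$ to $y_i$, and the first move would change three ports. So these pairs are disjoint, and Lemma 3.1 gives (iv).

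In the remaining case both parities occur and some link is soft. There is then a link from $\Gamma_U$ and a link from $\Gamma_V$ of different parities. Form a cycle of six links, alternating between the sides, from these two links, two copies of the soft link, and two copies of any link from the side opposite to it. The number of odd links in the cycle is odd. Give each edge the sum of the prices at its ends.

Mixing the two optimal patterns of each link equally gives an LP solution that maximizes every priced factor. No assignment does so, because of the parity. The LP value therefore exceeds the optimum of (1).

The instance is feasible. Give one soft link a feasible non-optimal pattern, which reverses its parity, and give the other five links optimal patterns.

A small generic change of the weights makes the optimum unique and keeps the gap to the LP. By Theorem 1(b), BP does not converge. This contradicts exactness. □

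Whether a given pair of assignments is a move is a linear feasibility problem. Finite languages given by tables can therefore be classified in polynomial time.

## 7 APPLICATIONS

### 7.1 DEGREE POTENTIALS

Consider factors $f(y)=r(|y|)$ that depend only on the number $|y|$ of selected edges. A *dip* of length $d\ge2$ is a pair $k,k+d$ at which $r$ is finite, such that $r$ lies strictly below the chord at every integer in between.

Let $\{y,z\}$ be a move, viewed as two sets of ports. If neither contains the other, pick $i\in y\setminus z$ and $j\in z\setminus y$. Exchanging $i$ and $j$ between the two sets preserves their total value, so it produces maximizers. The move is therefore a single swap.

If $y\subset z$ and $d=|z\setminus y|\ge2$, add the ports of $z\setminus y$ to $y$ in decreasing order of price. The partial sums of prices lie on or above their chord, yet the intermediate sets are strictly worse. So $r$ has a dip of length $d$. Conversely, a dip gives such a move: put equal prices on $d$ ports, and fix the others by large prices.

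Thus $f$ has width at most two exactly when $r$ has no dip of length three or more. It is gross substitutes exactly when $r$ is concave. Theorems 1 to 3 now give the following.

**Corollary 1.** *Let both languages consist of degree potentials, and let each contain a non-separable factor. BP solves all LP-solvable instances if and only if no potential has a dip of length three or more. If some non-separable factor has at least three ports, BP is exact if and only if all potentials are concave.*

For the last statement, note that by symmetry such a factor cannot split into disjoint pairs.

For hard degree constraints, the first condition forbids two consecutive excluded degrees between allowed ones. This is also Cornuéjols's condition for the general factor problem [6]. For example, the degree set $\{0,1,3\}$ on three ports has width two, although $000$ and $111$ admit no simultaneous exchange of one or two ports.

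### 7.2 NON-BIPARTITE GRAPHS

Huang and Jebara [12] observed oscillation for b-matching on graphs with odd cycles. Only degenerate binary languages avoid failure on general graphs.

**Corollary 2.** *BP is exact on all graphs for a binary language $\Gamma$ if and only if $\Gamma$ satisfies (iii) or (iv).*

*Proof.* Sufficiency follows from Lemma 3.3 and Theorem 1(a). For necessity, apply Theorem 3 to $(\Gamma,\Gamma)$. Case (ii) implies (iii). If (i) holds and (iv) does not, there is a soft odd link. A triangle of such links is frustrated, and the argument above shows that BP fails on it. □

### 7.3 ORDINARY FACTOR GRAPHS

The condition in [16] that each variable lie in at most two factors cannot be dropped for any nontrivial binary language.

**Corollary 3.** *Let $g$ be any non-separable binary factor. There is a factor graph made of copies of $g$ and unary weights, with each variable in at most three copies, whose LP optimum is unique and integral and on which max-product from zero messages does not converge to that optimum.*

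*Proof.* Apply Theorem 2 with $m^0=0$, with $\Gamma_V=\{g\}$, and with $\Gamma_U$ containing only the constraint $y_1=y_2=y_3$. Each vertex of $U$ becomes a variable, whose unary weight is the sum of the weights on its edges. The messages followed in the proof start as factor-to-variable messages, and two of our iterations make one standard iteration. □

## 8 CONCLUSION

We classified the pairs of binary languages for which max-product BP finds every unique optimum on bipartite graphs. Outside three degenerate cases, they are the gross substitutes. For a single language over any finite alphabet, width two is exactly the condition under which BP solves all LP-solvable instances.

The negative results concern whole languages. They use arbitrary weights, arbitrary attachment of ports, and dangling edges, so BP may still succeed on a restricted family of instances. In particular, min-cost flow with large capacities [10] permits only convex edge costs and falls outside our setting. A classification under that restriction remains open. So do the analogue of Theorem 3 for larger alphabets and the behavior of BP when the optimum is not unique.
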